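# On the stability of stochastic bilevel traffic models in networks of any size: Sharp estimates from low-dimensional marginals under local bounds on the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patriksson (2008) showed that optimal designs in a stochastic MPEC (SMPEC) traffic model converge when the probability densities converge. That theorem concerns one fixed network and gives no rate. We prove a stability estimate that is uniform over networks and design sets, and that only needs the low-dimensional marginals of two distributions to be close. The data are assumed to be bounded and local. Route lists have bounded size, and each cost and demand function has a bounded number of arguments. The objective is built from such functions and from averages. The moduli of continuity and strict monotonicity are fixed.

Let $\rho$ be the largest Kantorovich distance between two corresponding marginals, each distance being divided by the dimension of the marginal. Convergence in $\rho$ is necessary and sufficient for uniform stability. For separable Lipschitz data with costs that are monotone of order $q$, which includes BPR costs of power $q-1$, the worst-case loss has the exact order $(\log(1/\rho))^{-2/q}$, provided that the local bound is not too small. Joint upper-level constraints are allowed if they are relaxed by the same amount. With $s$ random parameters, $O(\log s)$ sampled scenarios give any fixed accuracy, whatever the number of design variables. In the separable case we determine the worst-case sampling rate as well.

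**Keywords:** traffic equilibrium, stochastic mathematical program with equilibrium constraints, network design, solution stability, marginal distributions, sample average approximation.

## 1 Introduction and motivation

### 1.1 Motivation

A planner who chooses tolls or capacities under uncertain traffic conditions faces a stochastic mathematical program with equilibrium constraints (SMPEC). The distribution entered into the model is never the true one. The basic justification for using it anyway is Theorem 5 of Patriksson (2008). If the travel costs are strictly monotone, there are no joint upper-level constraints, and the densities converge, then limit points of optimal solutions are optimal.

In a large network this hypothesis is out of reach. There may be one random parameter for each origin–destination (OD) pair and each link. Data can reveal the joint behaviour of a few parameters at a time, but not their full joint law. Moreover, the design may have as many variables as there are links, while the model that is solved contains few scenarios.

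We therefore ask whether optimal designs remain good when only the low-dimensional marginals are nearly right, with an error that does not grow with the network. This is not evident, since an equilibrium couples all the links and the usual travel time functions are not strongly monotone.

### 1.2 Stability and sampling in stochastic programming

Cromvik & Patriksson (2010) extended the theorem above to stationary solutions and to risk-averse and multiobjective models. Stability under weak convergence is treated by Claus *et al.* (2017) and, for bilevel linear problems, by Burtscheidt *et al.* (2020). Quantitative estimates are surveyed by Römisch (2003), and Liu *et al.* (2014) obtain such estimates for stochastic generalized equations and SMPECs. Penalties and relaxations that restore convergence under stochastic constraints are studied by Feinberg *et al.* (2022) and Tian & Royset (2025). These results concern a fixed problem, and compare distributions either on the whole parameter space or through that problem's own integrands.

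The usual bounds for sample average approximation grow with the dimension or combinatorial complexity of the design set (Shapiro & Xu 2008; Nguyen *et al.* 2026). Liu & Tong (2024) remove this dependence for convex problems, but bilevel traffic models are not convex.

Closest in spirit is work on locality: the decay of sensitivity in network optimization (Rebeschini & Tatikonda 2019; Shin *et al.* 2022) and local weak limits of network equilibria (Amini & Wu 2026). We are not aware of an earlier SMPEC stability estimate in terms of marginals that is uniform in the network, nor of the rates found here.

### 1.3 Results and tools

Under the local bounds of Section 2 we prove the following.

- The optimal value, and the loss from optimizing under the wrong distribution, are controlled by a function of the marginal distance $\rho$. This function does not depend on the network, the design set or the number $s$ of random parameters (Theorem 5). Costs may be asymmetric and demands elastic, and no densities are needed. Suitably relaxed joint constraints are allowed, which addresses a question in Patriksson (2008, Section 6).
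- No weaker notion of convergence suffices. For separable Lipschitz data that are monotone of order $q$, the modulus $(\log(e/\rho))^{-2/q}$ is optimal once the local bound exceeds a constant depending on $q$ (Theorem 8).
- With $N$ samples, the same estimates hold in the mean with $\rho$ replaced by $\log(es)/N$ (Theorem 10). The separable rate is again optimal, provided also that $s\ge 2\log_2N+8$ (Theorem 11).

Every single network with continuous, strictly monotone costs, bounded monotone demands and a compact design set has local bounds. In that setting we recover Patriksson's conclusion (Corollary 6). We do not cover three features that his statement permits: merely measurable dependence on the scenario, unbounded data, and objectives that depend on route flows.

Several tools are borrowed. Estimating a global quantity by simulating a local algorithm goes back to Parnas & Ron (2007). Lemma 4 adapts multilevel Monte Carlo for nested expectations (Giles 2008; Syed & Wang 2023). Lemma 9 uses the layer-by-layer method for neural networks (Bartlett & Mendelson 2002), and Chen *et al.* (2020) have studied the complexity of unrolled optimization methods in a similar way. Chains are the classical hard instances for first-order methods (Nesterov 2004). The switching scheme in Theorem 11 follows an idea of Potechin (2017).

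### 1.4 Outline

Section 2 presents the model. Section 3 approximates equilibria by local formulas. Section 4 proves the stability theorem and its sharpness, and Section 5 treats sampling. Section 6 discusses limitations and open questions.

## 2 An SMPEC traffic model with local bounds

### 2.1 Traffic equilibrium

Let $\mathcal L$ be the set of links and $\mathcal C$ the set of OD pairs. Pair $k$ has a nonempty set $\mathcal R_k$ of admissible routes, and $k(r)$ denotes the pair served by route $r$. Routes are nonempty subsets of $\mathcal L$; cost-free centroid connectors are not counted as links. The design $x$ lies in an arbitrary nonempty set $X$, and the scenario $\omega$ lies in $\Omega=[0,1]^s$.

The link costs $t_l(x,v,\omega)\ge0$ depend on the link flows $v$. The demands $g_k(x,\pi,\omega)\ge0$ depend on the least route costs $\pi$. Route flows are denoted by $h$.

To compare different networks we fix positive scales $\bar d_k,\bar v_l,\bar t_l$ such that

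$$g_k\le\bar d_k,\qquad \sum_{r\ni l}\bar d_{k(r)}\le\bar v_l,\qquad t_l\le\bar t_l\ \text{ for }0\le v\le\bar v. \tag{1}$$

Put $\bar\pi_k=\max_{r\in\mathcal R_k}\sum_{l\in r}\bar t_l$. We work with the scaled quantities

$$z_r=\frac{h_r}{\bar d_{k(r)}},\quad u_l=\frac{v_l}{\bar v_l},\quad p_k=\frac{\pi_k}{\bar\pi_k},\quad \tau_l=\frac{t_l}{\bar t_l},\quad \gamma_k=\frac{g_k}{\bar d_k},$$

all of which lie in $[0,1]$. For $l\in r$ let $A_{lr}=\bar d_{k(r)}/\bar v_l$ and $B_{rl}=\bar t_l/\bar\pi_{k(r)}$, and let all other entries be zero. The rows of $A$ and $B$ have sums at most one. Suppressing $(x,\omega)$, a Wardrop equilibrium is a pair $(z,p)$ with $z\ge0$ and

$$u=Az,\quad c=B\tau(u),\quad p_k=\min_{r\in\mathcal R_k}c_r,\quad z_r(c_r-p_{k(r)})=0,\quad \sum_{r\in\mathcal R_k}z_r=\gamma_k(p). \tag{2}$$

Let $\bar C=\sum_l\bar v_l\bar t_l$, $\mu_l=\bar v_l\bar t_l/\bar C$ and $\nu_k=\bar d_k\bar\pi_k/\bar C$. Then $\sum_l\mu_l=1$, and (1) gives $\sum_k\nu_k\le1$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the weights $\mu_l$ for link vectors, $\nu_{k(r)}$ for route vectors and $\nu_k$ for OD vectors.

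Since $\mu_lA_{lr}=\nu_{k(r)}B_{rl}$, the matrix $B$ is the adjoint of $A$. Both have norm at most one, because

$$\|Az\|^2\le\sum_{l,r}\mu_lA_{lr}z_r^2=\sum_r\nu_{k(r)}z_r^2\sum_lB_{rl}\le\|z\|^2 .$$

### 2.2 Local bounds

A *modulus* is a nondecreasing function $\kappa$ on $[0,\infty)$ with $\kappa(0)=\kappa(0+)=0$. A *$(K,\kappa)$-gate* is a $[0,1]$-valued function $\phi$ of at most $K$ variables in $[0,1]$ such that $|\phi(a)-\phi(a')|\le\kappa(|a-a'|_\infty)$. Lipschitz constants of gates always refer to the maximum norm.

Given finitely many variables in $[0,1]$, define classes $\mathcal F_j(K,\kappa)$ of functions of *depth* $j$ as follows.

- $\mathcal F_0$ consists of the variables and the zero function.
- $\mathcal F_{j+1}$ consists of all convex combinations of members of $\mathcal F_j$, with any number of terms, and all $(K,\kappa)$-gates applied to members of $\mathcal F_j$.

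The classes increase with $j$, and depths add under substitution. As $0\in\mathcal F_j$, multiplication by $A$ or $B$ adds one to the depth. When $\kappa(a)=Ka$ we speak of *$K$-gates* and write $\mathcal F_j(K)$.

The upper-level objective is $f(x,u,\omega)\in[0,1]$. Joint constraints are written $G(x,u,\omega)=0$, with $G\in[0,1]$. Both functions may involve OD costs and demands, which are functions of $(x,u,\omega)$ by (2).

Let $M\ge2$ be an integer, $\kappa$ a modulus and $\sigma\ge0$ a nondecreasing function. A model has *local bounds* $(M,\kappa,\sigma)$ if the following hold for every $x\in X$.

- **(A1)** Every OD pair has at most $M$ routes.
- **(A2)** Each $\tau_l$ is an $(M,\kappa)$-gate applied to some of the variables $(u,\omega)$. Each $\gamma_k$ is such a gate applied to some of the variables $(p,\omega)$.
- **(A3)** For all $\omega,u,u',p,p'$, we have $\langle\tau(u)-\tau(u'),u-u'\rangle\ge\sigma(\|u-u'\|)$ and $\langle\gamma(p)-\gamma(p'),p-p'\rangle\le0$.
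- **(A4)** As a function of $(u,\omega)$, $f$ belongs to $\mathcal F_M(M,\kappa)$, and $|f(x,u,\omega)-f(x,u',\omega)|\le\kappa(\|u-u'\|)$. The same holds for $G$.

No regularity in $x$ is assumed, and the variables entering a gate may change with $x$. Routes may be arbitrarily long, and a link may serve arbitrarily many routes. A model is *separable* if $\tau_l$ depends on $u$ only through $u_l$ and $\gamma_k$ depends on $p$ only through $p_k$.

We distinguish four classes of models.

- **Class I:** $\sigma>0$ on $(0,1]$.
- **Class II:** $\kappa(a)=Ma$ and $\sigma(a)=a^q/M$, where $q\ge2$. We then call the costs *monotone of order $q$*.
- **Class III:** the separable models in class II.
- **Class IV:** separable models with $\kappa(a)=Ma$, $\sigma=0$ and demands independent of $p$, in which route choice follows the logit rule (Fisk 1980) instead of (2):

$$z_r=\gamma_k\,\frac{e^{-\theta_kc_r}}{\sum_{r'\in\mathcal R_k}e^{-\theta_kc_{r'}}},\qquad r\in\mathcal R_k,\quad c=B\tau(Az),\quad 0<\theta_k\le M. \tag{3}$$

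For example, BPR costs have the form $\tau_l=a_l+b_lu_l^{q-1}$. If $b_l\ge1/M$, they are monotone of order $q$, by Jensen's inequality and the bound $(y^{q-1}-y'^{\,q-1})(y-y')\ge|y-y'|^q$ for $y,y'\ge0$.

Condition (A4) holds for $\sum_l\mu_l\phi_l(x,u_l,\omega)$ when the $\phi_l$ are $M$-gates. After a possible enlargement of $M$, this covers total travel time, emissions, toll revenue and overload. In class III it also holds, with a larger $M$, for equity measures $\sum_k\nu_k\phi_k(x,p_k,\omega)$, since $\|p-p'\|\le\|B(\tau-\tau')\|\le M\|u-u'\|$.

Total travel time is thus measured in units of $\bar C$. Suppose that the middle inequality in (1) is an equality, that costs and demands are at least $1/M$ times their scales, and that the sums $\sum_{l\in r}\bar t_l$ within each OD pair differ by at most a factor $M$. Then total travel time is at least $\bar C/M^4$, so errors in these units are relative errors.

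### 2.3 The hierarchical model

**Proposition 1 (existence and uniqueness of link flows).** *In class I an equilibrium exists for every $(x,\omega)$. Its link flow $u^*(x,\omega)$ is unique and continuous in $\omega$. If $X$ is a compact metric space and the data are jointly continuous, then $u^*$ is jointly continuous.*

*Proof.* Route shares, taken in one simplex for each OD pair, together with a demand vector in $[0,1]^{\mathcal C}$ determine $z$, and hence $c$ and $p$. Assign to them the demand $\gamma(p)$ and all shares supported on cheapest routes. Kakutani's theorem gives a fixed point, which solves (2).

For $y=(z,p)$ in the unit cube, let

$$F_r(y)=(B\tau(Az))_r-p_{k(r)},\qquad F_k(y)=\sum_{r\in\mathcal R_k}z_r-\gamma_k(p).$$

An equilibrium $y^*$ satisfies $\langle F(y^*),y-y^*\rangle\ge0$. In $\langle F(y)-F(y^*),y-y^*\rangle$ the terms coupling $z$ and $p$ cancel. Hence (A3) gives

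$$\langle F(y),y-y^*\rangle\ge\sigma(\|Az-Az^*\|). \tag{4}$$

If $y$ is also an equilibrium, the left side is nonpositive, so $Az=Az^*$. Finally, the conditions (2) are closed. Therefore $u^*$ has a compact graph and is continuous. □

The logit equilibrium is unique as well; see the proof of Lemma 2. For a Borel probability measure $P$ on $\Omega$, let

$$J_P(x)=\mathrm E_P\,f(x,u^*(x,\omega),\omega),\qquad V_P(x)=\mathrm E_P\,G(x,u^*(x,\omega),\omega).$$

We study the problem

$$(\mathrm{SHTM}_{P,\varepsilon})\qquad \underset{x\in X}{\text{minimize}}\ J_P(x)\quad\text{subject to}\quad V_P(x)\le\varepsilon .$$

For $\varepsilon=0$ the joint constraints must hold almost surely. Let $\operatorname{val}(P)$ be the optimal value in that case. The model of Patriksson's stability theorem corresponds to $G=0$. We measure the effect of replacing $P$ by $Q$ through

$$\Delta(P,Q)=\sup_{x\in X}\max\{|J_P(x)-J_Q(x)|,\ |V_P(x)-V_Q(x)|\}\le1 .$$

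## 3 Local approximations of equilibria

We run standard first-order methods and keep track of the depth of their iterates as functions of $\omega$. The weights chosen above make the convergence rates independent of the network.

**Lemma 2 (local approximation).** *Fix $x\in X$.*

*(a) In class I, for every $\epsilon>0$ there are $K$ and $j$, depending only on $\epsilon$ and the local bounds, and a map $\hat u(\omega)$ with components in $\mathcal F_j(K)$, such that $\sup_\omega\|\hat u-u^*\|\le\epsilon$.*

*(b) In classes II–IV, for every integer $T\ge1$ there is a map $\hat u(\omega)$ with components in $\mathcal F_{4T+2}(5M)$ such that $\sup_\omega\|\hat u-u^*\|\le e_T$. In the three classes, respectively,*

$$e_T=(2M^3)^{1/q}\,T^{-1/(2q)},\qquad e_T=(2qM^2)^{1/q}\,T^{-2/q},\qquad e_T=\sqrt{2M}\,(1+M^{-2})^{-T/2}.$$

*Proof. Classes I and II.* For an $(M,\kappa)$-gate $\phi$ and an integer $n\ge M$, define

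$$\phi_n(a)=\min_{a'}\{\phi(a')+n|a-a'|_\infty\}. \tag{5}$$

This is an $n$-gate. The minimizing $a'$ is within $1/n$ of $a$, so $0\le\phi-\phi_n\le\delta:=\kappa(1/n)$. In class II take $n=M$; then $\phi_n=\phi$ and we may put $\delta=0$.

Let $\tilde F$ be $F$ with every $\tau_l$ and $\gamma_k$ replaced according to (5). Start from $y^0=0$, put $\eta=T^{-1/2}$, and let $y^{i+1}$ be the projection of $y^i-\eta\tilde F(y^i)$ onto the unit cube. This projection clips each coordinate.

The coordinates of $y$ have total weight at most $2M$. Also $\|\tilde F\|^2\le2M^2$ and $|\tilde F-F|_\infty\le\delta$. With $u^i=Az^i$, inequality (4) gives

$$\|y^{i+1}-y^*\|^2\le\|y^i-y^*\|^2-2\eta\,\sigma(\|u^i-u^*\|)+4M\eta\delta+2M^2\eta^2 .$$

Summing over $i$ yields

$$\frac1T\sum_{i<T}\sigma(\|u^i-u^*\|)\le2M^2(T^{-1/2}+\delta).$$

Let $\hat u$ be the mean of $u^0,\dots,u^{T-1}$. As $\|u^i-u^*\|\le1$, for every $a\in(0,1]$ we have

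$$\|\hat u-u^*\|\le a+2M^2(T^{-1/2}+\delta)/\sigma(a).$$

This can be made at most $\epsilon$ by choosing first $a$, and then $T$ and $n$. In class II, Jensen's inequality gives the stated $e_T$.

One iteration consists of multiplication by $A$, the cost gates, multiplication by $B$, and the coordinate updates. Each update has at most $2M+1$ inputs and is $(1+M+n)$-Lipschitz. Thus $\hat u$ has components in $\mathcal F_{4T+2}(5n)$.

*Class III.* By (A3), $\tau_l$ is nondecreasing in $u_l$ and $\gamma_k$ is nonincreasing in $p_k$. Extend both to $\mathbb R$ by clipping that argument to $[0,1]$. Define

$$\Phi(z)=\sum_l\mu_l\int_0^{(Az)_l}\tau_l,\qquad H_k(d)=\sup_{p\in\mathbb R}\Big\{\int_0^p\gamma_k-pd\Big\}.$$

Let $\Psi(z)=\sum_k\nu_kH_k(\sum_{r\in\mathcal R_k}z_r)$ for $z\ge0$, and $\Psi(z)=\infty$ otherwise.

The function $\Phi$ is convex, and its gradient $B\tau(Az)$ is $M$-Lipschitz. Each $H_k$ is closed and convex, is infinite for $d>1$, and satisfies $-p\in\partial H_k(\gamma_k(p))$ for all $p$. Consequently (2) implies $-\nabla\Phi(z^*)\in\partial\Psi(z^*)$. For $\Theta=\Phi+\Psi$, $z\in\operatorname{dom}\Psi$ and $e=Az-u^*$, it follows that

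$$\Theta(z)-\Theta(z^*)\ge\int_0^1\langle\tau(u^*+\alpha e)-\tau(u^*),e\rangle\,d\alpha\ge\frac{\|e\|^q}{qM}. \tag{6}$$

We use the following theorem (Beck & Teboulle 2009, Theorem 4.4; Beck 2017, Theorem 10.34). There are universal numbers $\beta_i\in[0,1)$ with this property. Let $\Phi$ be convex with $M$-Lipschitz gradient on a Euclidean space, let $\Psi$ be closed, proper and convex, and let $z^*$ minimize $\Theta=\Phi+\Psi$. Then the iteration

$$\tilde z^i=z^i+\beta_i(z^i-z^{i-1}),\qquad z^{i+1}=\operatorname{prox}_{\Psi/M}\big(\tilde z^i-\nabla\Phi(\tilde z^i)/M\big),\qquad z^{-1}=z^0,$$

satisfies $\Theta(z^T)-\Theta(z^*)\le2M\|z^0-z^*\|^2/(T+1)^2$.

Take $z^0=0$ and $\hat u=Az^T$. Since $\|z^*\|\le1$, inequality (6) gives the stated $e_T$.

It remains to count depth. The proximal map splits over OD pairs. At a point $b$ it is given by $z_r=(b_r+p/M)_+$ for $r\in\mathcal R_k$, where $p\in\mathbb R$ solves

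$$\sum_{r\in\mathcal R_k}(b_r+p/M)_+=\gamma_k(p,\omega).$$

A solution exists by the intermediate value theorem, and these formulas are the optimality conditions. In particular $z_r\in[0,1]$. The map is nonexpansive in $b$ for the Euclidean norm.

For fixed $b$, let $p\le p'$ be solutions for scenarios $\omega$ and $\omega'$. Then $z\le z'$, and

$$\sum_{r\in\mathcal R_k}(z'_r-z_r)=\gamma_k(p',\omega')-\gamma_k(p,\omega)\le\gamma_k(p,\omega')-\gamma_k(p,\omega).$$

So $z_r$ is $M$-Lipschitz in the at most $M$ coordinates of $\omega$ that enter $\gamma_k$.

One iteration now takes four steps. We form $Az^i$. We evaluate each $\tau_l$ at $(A\tilde z^i)_l$, which is a $3M$-gate of $(Az^i)_l$, $(Az^{i-1})_l$ and coordinates of $\omega$. We multiply by $B$. Finally we compute each $z_r^{i+1}$, which has at most $4M$ inputs and Lipschitz constant at most $4\sqrt M+M\le5M$. This gives the claimed depth.

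*Class IV.* Keep $\Phi$. Let $Z=\{z\ge0:\sum_{r\in\mathcal R_k}z_r=\gamma_k\ \text{for all }k\}$, and on $Z$ put

$$\Psi(z)=\sum_k\frac{\nu_k}{\theta_k}\sum_{r\in\mathcal R_k}z_r\log z_r .$$

Since $z_r\le1$, this function is $(1/M)$-strongly convex. The right side of (3) is the minimizer $\hat z$ of $\langle\nabla\Phi(z),\cdot\rangle+\Psi$ over $Z$. Hence (3) has exactly one solution, the minimizer $z^*$ of $\Theta=\Phi+\Psi$.

Let $z^+=(1-\eta)z+\eta\hat z$, where $\eta=1/(M^2+1)$. Smoothness of $\Phi$ contributes the term $M\eta^2\|\hat z-z\|^2/2$ to an upper bound on $\Theta(z^+)$. Strong convexity of $\Psi$ contributes $-\eta(1-\eta)\|\hat z-z\|^2/(2M)$. These cancel, so

$$\Theta(z^+)-\Theta(z)\le\eta\big[\langle\nabla\Phi(z),\hat z-z\rangle+\Psi(\hat z)-\Psi(z)\big]\le-\eta\big[\Theta(z)-\Theta(z^*)\big].$$

The last step uses the minimality of $\hat z$ and the convexity of $\Phi$.

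Start from $z_r^0=\gamma_k/|\mathcal R_k|$, which minimizes $\Psi$. As $0\le\Phi\le1$ on $Z$, the initial gap is at most one. Thus $\|z^T-z^*\|^2\le2M(1-\eta)^T$. The starting point has depth one, and an iteration again adds four to the depth, its last step being a $5M$-gate. Take $\hat u=Az^T$. □

For the classes $\mathcal F_j(K)$ in the variables $\omega$, define

$$D_{K,j}(P,Q)=\sup_{\varphi\in\mathcal F_j(K)}|\mathrm E_P\varphi-\mathrm E_Q\varphi|.$$

**Corollary 3 (reduction to local functions).** *In class I, for every $\epsilon>0$ there are $K$ and $j$, depending only on $\epsilon$ and the local bounds, such that $\Delta\le2\epsilon+D_{K,j}$. In classes II–IV, for all $T\ge1$,*

$$\Delta\le2Me_T+D_{5M,\,4T+2+M}.$$

*Proof.* In classes II–IV the function $f(x,\hat u(\omega),\omega)$ belongs to $\mathcal F_{4T+2+M}(5M)$. By (A4) it is uniformly within $Me_T$ of $f(x,u^*,\omega)$.

In class I, we also replace every gate of $f$ according to (5). The resulting errors at successive depths satisfy $\delta_0=0$ and $\delta_{i+1}\le\max\{\delta_i,\kappa(\delta_i)+\kappa(1/n)\}$. Hence $\delta_M\to0$ as $n\to\infty$, at a rate that depends only on $(M,\kappa)$. Now apply Lemma 2(a) and (A4). The function $G$ is treated in the same way. □

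## 4 Solution stability

### 4.1 The stability theorem

For a nonempty set $S\subseteq\{1,\dots,s\}$, let $W_S(P,Q)$ be the supremum of $|\mathrm E_P\phi-\mathrm E_Q\phi|$ over all $1$-Lipschitz functions $\phi$ of $(\omega_i)_{i\in S}$, in the maximum norm. This is the Kantorovich distance between the marginals on $S$. It is at most their total variation distance, and hence at most one. Define

$$\rho(P,Q)=\max_{S}\frac{W_S(P,Q)}{|S|}.$$

If $W$ is the Kantorovich distance between the full distributions, then $W/s\le\rho\le W$. So for fixed $s$, the metric $\rho$ describes weak convergence. For varying $s$ it is far weaker than $W$: it tends to zero exactly when $\max_{|S|\le m}W_S\to0$ for every fixed $m$.

A function of depth $j$ may depend on all coordinates, because averages have arbitrarily many terms. Sampling each average naively would multiply the number of coordinates by a growing factor in every layer. The next lemma loses only a constant factor per layer, which is what the sharp rate requires.

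**Lemma 4 (local functions and marginals).** *For all $K\ge1$ and $j\ge0$,*

$$D_{K,j}(P,Q)\le3(24K^2)^j\rho(P,Q)^{1/7}.$$

*Proof.* Say that a real function on $\Omega$ has *size* at most $m$ if it depends on at most $m$ coordinates and is $m$-Lipschitz. Sizes are subadditive under linear combinations with coefficients in $[-1,1]$.

Let $a_j=(24K^2)^j$. We claim that for every $\varphi\in\mathcal F_j(K)$ and every real $m>0$ there is a random function $\hat\varphi$, with finitely many realizations, all of size at most $m$, such that

$$\big(\mathbb E|\hat\varphi(\omega)-\varphi(\omega)|^2\big)^{1/2}\le a_jm^{-1/3}\qquad\text{for every }\omega. \tag{7}$$

For $j=0$, take $\hat\varphi=\varphi$ if $m\ge1$, and $\hat\varphi=0$ otherwise. Assume the claim for $j$, and write $a=a_j$.

Suppose that $\varphi$ is a $K$-gate of members of $\mathcal F_j(K)$. Approximate each input with size $m/K$, clip it to $[0,1]$, and apply the gate. The result has size at most $m$. Its error is at most $K\sqrt K\,a(m/K)^{-1/3}\le K^2am^{-1/3}$.

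Suppose next that $\varphi=\sum_\iota\alpha_\iota\varphi^\iota$ is a convex combination. If $m<8$, take $\hat\varphi=0$. Otherwise choose $n\ge0$ with $8^{n+1}\le m<8^{n+2}$. Let $\hat\varphi^\iota_i$ approximate $\varphi^\iota$ with size $8^i$, and hence with error at most $a2^{-i}$. Draw $\iota$ with probabilities $\alpha_\iota$, independently of these approximations, and put

$$Y_0=\hat\varphi_0^\iota,\qquad Y_i=\hat\varphi_i^\iota-\hat\varphi_{i-1}^\iota\quad(i\ge1).$$

Then $Y_i$ has size at most $2\cdot8^i$, and $\mathbb E\,Y_i(\omega)^2\le9a^24^{-i}$.

Let $\hat\varphi$ be the sum, over $0\le i\le n$, of the mean of $6^{n-i}$ copies of $Y_i$, all copies being independent. Its size is at most $2\sum_i6^{n-i}8^i\le8^{n+1}\le m$. Its expectation telescopes, so its bias is at most $a2^{-n}$. Its variance is at most

$$\sum_{i=0}^n9a^24^{-i}6^{i-n}\le27a^24^{-n}.$$

The error is therefore at most $6a2^{-n}\le24am^{-1/3}$. This proves (7).

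The integrals of a function of size at most $m$ under $P$ and $Q$ differ by at most $m^2\rho$. Hence

$$|\mathrm E_P\varphi-\mathrm E_Q\varphi|\le2a_jm^{-1/3}+m^2\rho .$$

If $\rho>0$, choose $m=\rho^{-3/7}$. If $\rho=0$, then $P=Q$. □

**Theorem 5 (stability, uniformly in the network).** *For each of the classes I–IV there is a modulus $\psi$, depending only on the local bounds, such that*

$$\Delta(P,Q)\le\psi(\rho(P,Q))$$

*for every model in the class and all probability measures $P,Q$ on its scenario space. For $0<\rho\le1$ one may take*

$$\psi(\rho)=\begin{cases}C\,[\log(e/\rho)]^{-1/(2q)}&\text{in class II},\\ C\,[\log(e/\rho)]^{-2/q}&\text{in class III},\\ C\rho^{\alpha}&\text{in class IV},\end{cases} \tag{8}$$

*where $C,\alpha>0$ depend only on $M$ and, in classes II and III, on $q$. Write $\psi=\psi(\rho(P,Q))$.*

*(a) If $G=0$, then $|\operatorname{val}(P)-\operatorname{val}(Q)|\le\psi$. Every design $\hat x$ that is optimal under $Q$ satisfies $J_P(\hat x)\le\operatorname{val}(P)+2\psi$.*

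*(b) If $(\mathrm{SHTM}_{P,0})$ is feasible and $\varepsilon\ge\psi$, then $(\mathrm{SHTM}_{Q,\varepsilon})$ is feasible. Each of its optimal solutions $\hat x$ satisfies*

$$J_P(\hat x)\le\operatorname{val}(P)+2\psi,\qquad V_P(\hat x)\le\varepsilon+\psi .$$

*Proof.* In class I, Corollary 3 and Lemma 4 allow us to take

$$\psi(\rho)=\inf_{\epsilon>0}\big\{2\epsilon+3(24K_\epsilon^2)^{j_\epsilon}\rho^{1/7}\big\},$$

which is a modulus.

In classes II–IV they give $\Delta\le2Me_T+C_1^T\rho^{1/7}$ for all $T\ge1$, where $C_1>1$ depends only on $M$. Choose

$$T=\Big\lfloor\frac{\log(1/\rho)}{14\log C_1}\Big\rfloor .$$

If $T\ge1$, the second term is at most $\rho^{1/14}$, and the formulas for $e_T$ give (8). If $T=0$, then $\rho$ is bounded below by a constant, and $\Delta\le1$ suffices.

Part (a) follows from $\sup_x|J_P-J_Q|\le\psi$. For (b), every $x$ with $V_P(x)=0$ has $V_Q(x)\le\psi\le\varepsilon$. For all such $x$,

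$$J_P(\hat x)\le J_Q(\hat x)+\psi\le J_Q(x)+\psi\le J_P(x)+2\psi .$$

Also $V_P(\hat x)\le V_Q(\hat x)+\psi\le\varepsilon+\psi$. □

Some relaxation in (b) is unavoidable. An arbitrarily small mass placed on a scenario in which no design is feasible makes the unrelaxed problem infeasible. The theorem shows that the tolerance can be chosen without reference to the network.

**Corollary 6 (a single network).** *Fix a network and a compact set $X\subset\mathbb R^n$. Let the nonnegative functions $t$ and $g$ be jointly continuous, with $t$ strictly monotone, $g$ bounded and $-g$ monotone. Let $f$ and $G\ge0$ be continuous functions of the design, the link flows, the OD costs, the demands and $\omega$. After rescaling $f$ and $G$, the model is in class I.*

*Suppose that $(\mathrm{SHTM}_{P,0})$ is feasible, that $P_i\to P$ weakly, and that $\psi(\rho(P,P_i))\le\varepsilon_i\to0$. Then $(\mathrm{SHTM}_{P_i,\varepsilon_i})$ has an optimal solution $x_i$. Every limit point of $\{x_i\}$ solves $(\mathrm{SHTM}_{P,0})$, and along the corresponding subsequence the link flows converge uniformly in $\omega$. If $G=0$, one may take $\varepsilon_i=0$.*

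*Proof.* Take $M$ larger than the total number of routes, links, OD pairs and random parameters. Uniform continuity provides $\kappa$. Let $\sigma(a)$ be the minimum of $\langle\tau(u)-\tau(u'),u-u'\rangle$ over all $x$, $\omega$ and $\|u-u'\|\ge a$. It is positive for $a\in(0,1]$ by compactness.

By Proposition 1, $u^*$ is uniformly continuous, so the objective and constraint functions are continuous in $x$. Optimal solutions therefore exist. Since $\rho(P,P_i)\to0$, we may pass to the limit in Theorem 5. □

### 4.2 Sharpness

Both lower bounds in this paper use the same network. Fix $q\ge2$, an integer $n\ge1$, a finite set $\mathcal A$, and permutations $\alpha_j^0,\alpha_j^1$ of $\mathcal A$ for $1\le j\le n$. Put

$$\delta=\frac1{2n+2},\qquad w=\delta^{2/q},\qquad \eta=\frac\delta w\le1,\qquad \beta=\frac{(1+\eta+\delta)^{q-1}-(1+\eta)^{q-1}}{\delta}.$$

Then $w^{q-1}/\eta=\delta$ and $1\le\beta\le(q-1)3^{q-2}$.

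For each $0\le j\le n$ and $a\in\mathcal A$ there is a *main link* $(j,a)$ and an associated *side link*. Their respective BPR costs are

$$1+v^{q-1}\qquad\text{and}\qquad 1+(1+\eta)^{q-1}+\beta\eta^{-1}(v/\eta)^{q-1}.$$

All links lead to a common destination. Each OD pair has its own origin, joined by connectors to the one or two links that it may use. There are three kinds of OD pairs.

- A *local pair* for each $(j,a)$ has demand $\eta$. It may use that main link or its side link.
- A *switch pair* for each $j\ge1$, $a\in\mathcal A$ and $b\in\{0,1\}$ may use $(j-1,a)$ or $(j,\alpha_j^b(a))$. Its demand is $\xi_j$ if $b=1$, and $1-\xi_j$ if $b=0$.
- Two *end pairs* for each $a$ use only $(0,a)$ and only $(n,a)$, respectively. Their demands are $\zeta_a$ and $\zeta'_a$.

Each input $\xi_j,\zeta_a,\zeta_a'$ will be a constant in $[0,1]$, a coordinate of $\omega$, or one minus a coordinate. When the inputs are binary, the switch pairs with positive demand join the main links into $|\mathcal A|$ disjoint chains of $n+1$ links. Let $I(u)$ be the mean of $u_l$ over the side links.

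**Lemma 7 (the chain network).** *For $M\ge5^{q+1}$, this network with the objective $I$ is in class III. For binary inputs, $I(u^*)$ equals $w$ times the fraction of chains whose two end demands are both one.*

*Proof.* Take $\bar d_k=\eta$ for local pairs and $\bar d_k=1$ otherwise. Take $(\bar v_l,\bar t_l)=(5,5^q)$ on main links and $(\eta,5^{q+1}/\eta)$ on side links. Then (1) holds and all $\mu_l$ are equal. Each scaled cost has the form $a_l+b_lu_l^{q-1}$ with $5^{-q-1}\le b_l\le1$. The function $I$ has depth one and is $2$-Lipschitz for $\|\cdot\|$. This proves the first claim.

Consider a chain with end demands $\zeta$ and $\zeta'$. Let its $j$th switch pair send

$$(1-\zeta)\Big(1-\frac j{n+1}\Big)+\zeta'\frac j{n+1}\in[0,1]$$

to link $j-1$, and the remainder to link $j$. The switch and end pairs then put the same flow $1+2\delta(\zeta+\zeta'-1)$ on every main link of the chain.

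If $\zeta+\zeta'\le1$, let the local pairs use only the main links. These carry at most $1+\eta$, so no side link is cheaper.

If $\zeta+\zeta'=2$, let each local pair send $\eta w=\delta$ along its side link. Each main link then carries $1+\eta+\delta$, and the main and side costs agree by the definition of $\beta$.

In both cases we have an equilibrium, and its link flow is unique by Proposition 1. □

When $G=0$, call $J_P(\hat x)-\operatorname{val}(P)$ the *loss* of a design $\hat x$ that is optimal under $Q$.

**Theorem 8 (necessity and sharpness).** *Let $q\ge2$ and $0<\rho_0\le1$.*

*(a) If $\rho(P,Q)\ge\rho_0$, there is a class III model with $G=0$ and $M=\max\{2,\lceil1/\rho_0\rceil\}$ in which both the loss and $\operatorname{val}(P)-\operatorname{val}(Q)$ are at least $\rho_0/2$.*

*(b) For every $M\ge5^{q+1}$ there are a class III model with $G=0$ and measures with $\rho(P,Q)\le\rho_0$, such that both the loss and $\operatorname{val}(P)-\operatorname{val}(Q)$ are at least*

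$$\tfrac1{24}\,[\log(e/\rho_0)]^{-2/q}.$$

*This model has BPR costs, inelastic demands, at most two routes per OD pair, and one design variable.*

*Proof.* (a) There are a set $S$ with $|S|\le1/\rho_0$ and a $1$-Lipschitz function $\phi:[0,1]^S\to[0,1]$ such that $\mathrm E_P\phi-\mathrm E_Q\phi\ge\rho_0$. Take one link with cost $v$ and demand $\phi$. Let $X=[0,1]$ and $f=(1-x)u+xb$, where $b$ is the midpoint of the two expectations. The optimal design is $0$ under $Q$ and $1$ under $P$, and both claims follow.

(b) Use the chain network with $\mathcal A=\mathbb F_2^n$ and $\alpha_j^b(a)=a+be_j$, where $e_j$ is the $j$th unit vector. Let $\omega=(\xi,\zeta,\zeta')$. The chain starting at $a$ ends at $a+\xi$.

Under both measures, let the coordinates of $\xi$ and $\zeta$ be independent fair bits. Set $\zeta'_{a+\xi}=\zeta_a$ under $P$, and $\zeta'_{a+\xi}=1-\zeta_a$ under $Q$. By Lemma 7, $\mathrm E_PI=w/2$ and $\mathrm E_QI=0$.

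Fix a set $S$ of coordinates. It contains both end demands of some chain with probability at most $|S|^22^{-n}$. Given any $\xi$ for which this does not happen, the end demands in $S$ are independent fair bits under both measures. Hence

$$W_S(P,Q)\le\min\{1,|S|^22^{-n}\}\le|S|\,2^{-n/2},$$

and so $\rho(P,Q)\le2^{-n/2}$.

Take $X=[0,1]$ and $f=(1-x)I+xw/4$. The unique optimal design under $Q$ is $0$. Its loss is $w/4$, and so is the difference of the optimal values. Finally choose $n=\lceil2\log_2(1/\rho_0)\rceil+1$, for which $2n+2\le6\log(e/\rho_0)$. □

Theorems 5 and 8(a) together characterize uniform stability. Let $P_i,Q_i$ be measures on cubes of any dimensions. The loss tends to zero along every sequence of class I models with $G=0$ and common local bounds if and only if $\rho(P_i,Q_i)\to0$.

## 5 Discretization approaches

Let $P_N$ be the empirical measure of $N$ independent samples $\omega^1,\dots,\omega^N$ from $P$, and put

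$$\lambda=\min\{1,\log(es)/N\}.$$

All suprema below are over subsets of the separable space $C(\Omega)$, and are therefore measurable.

**Lemma 9 (sampling local functions).** *There is a constant $C$, depending only on $K$, such that*

$$\mathbb E\,D_{K,j}(P,P_N)\le C^{j+1}\lambda^{1/(K+2)}.$$

*Proof.* We may assume $\lambda<1$. Fix the sample, let $\varsigma_i$ be independent random signs, and for a class $\mathcal H$ write

$$R(\mathcal H)=\mathbb E\sup_{\varphi\in\mathcal H}\frac1N\sum_i\varsigma_i\varphi(\omega^i).$$

Put $R_j=R(\mathcal F_j(K))$. The maximal inequality for finite classes gives $R_0\le\sqrt{2\lambda}$. Passing to convex combinations does not change $R$.

Maurer's (2016) contraction inequality states that, for a function $\phi$ on $\mathbb R^K$ with Euclidean Lipschitz constant $\ell$ and any class of vector functions $\varphi=(\varphi_1,\dots,\varphi_K)$,

$$\mathbb E\sup_\varphi\sum_i\varsigma_i\phi(\varphi(\omega^i))\le\sqrt2\,\ell\;\mathbb E\sup_\varphi\sum_{i,k}\varsigma_{ik}\varphi_k(\omega^i),$$

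where the $\varsigma_{ik}$ are independent signs. For one fixed $K$-gate applied to members of $\mathcal F_j(K)$, it gives the bound $\sqrt2K^2R_j$.

The set of $K$-gates has a uniform $\delta$-net $\mathcal N$, consisting of $K$-gates, with $\log|\mathcal N|\le C_2\delta^{-K}$, where $C_2$ depends only on $K$ (Kolmogorov & Tikhomirov 1961). For each gate in the net, the supremum defining $R$ changes by at most $2/N$ when one sign changes. It is therefore sub-Gaussian with variance factor $1/N$. Taking the maximum over the net adds at most $\sqrt{2\log|\mathcal N|/N}$ to the expectation (Boucheron *et al.* 2013).

The convex combinations and the gate outputs both include the zero function, so $R$ of their union is at most the sum. With $\delta=N^{-1/(K+2)}\le\lambda^{1/(K+2)}$, we obtain

$$R_{j+1}\le(1+\sqrt2K^2)R_j+(1+\sqrt{2C_2})\,\lambda^{1/(K+2)}.$$

Symmetrization gives $\mathbb E\,D_{K,j}\le4\,\mathbb E R_j$, and the result follows by induction. □

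**Theorem 10 (sample average approximation).** *For each of the classes I–IV there is a modulus $\psi$, depending only on the local bounds, such that*

$$\mathbb E\,\Delta(P,P_N)\le\psi(\lambda)$$

*for every model in the class and every $P$. In classes II–IV it has the form (8). With probability at least $1-\theta$, conclusions (a) and (b) of Theorem 5 hold for $Q=P_N$, with $\psi$ replaced by $\psi(\lambda)+\sqrt{\log(1/\theta)/(2N)}$.*

*Proof.* Repeat the proof of Theorem 5, using Lemma 9 in place of Lemma 4. The exponent $1/7$ becomes $1/(K+2)$, and in classes II–IV the number $K=5M$ does not depend on $T$. Changing one sample changes $\Delta$ by at most $1/N$, so McDiarmid's inequality gives the last statement. □

A mean error $\epsilon$ is thus reached with $C_\epsilon\log(es)$ scenarios, regardless of the design set. In class III one may take $C_\epsilon=\exp(C\epsilon^{-q/2})$. In the logit class IV, $C_\epsilon$ is polynomial in $1/\epsilon$.

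Lemma 9 also shows how weak the metric $\rho$ is. For every $m$ we have $\rho\le1/m+D_{m,1}$. Hence $\mathbb E\,\rho(P,P_N)\to0$, uniformly in $P$, whenever $N/\log(es)\to\infty$. By contrast, if $P$ is uniform on $\{0,1\}^s$, then $W(P,P_N)\ge1-N2^{-s}$. A stability bound in terms of $W$ would then need exponentially many scenarios.

**Theorem 11 (sharpness of the sampling rate).** *Let $q\ge2$, $M\ge5^{q+1}$ and $s\ge2\log_2N+8$. There are a class III model with $s$ random parameters and $G=0$, and a measure $P$, such that*

$$\mathbb E\,[\operatorname{val}(P)-\operatorname{val}(P_N)]\ge c_0\,[\log(e/\lambda)]^{-2/q},$$

*where $c_0>0$ is an absolute constant.*

*Proof.* Let $b=\lfloor\log_2s\rfloor-1\ge2$, and let $m$ be the least positive integer with $2^m(b-1)\ge4N$. Then $m\le\log_2N+3$, so $m+2^b\le s$. Also $m\le C\log(e/\lambda)$ for an absolute constant $C$.

Under $P$, draw $\xi\in\mathbb F_2^m$ and $\chi\in\mathbb F_2^b$ independently and uniformly. The scenario consists of $\xi$ and the bits $\omega_y=y\cdot\chi$ for $y\in\mathbb F_2^b$. Any remaining coordinates are zero.

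Use the chain network with $n=2m+1$, where $\mathcal A$ is the set of all functions $a:\mathbb F_2^m\to\mathbb F_2$. For $1\le j\le m$, layers $j$ and $m+1+j$ are both controlled by $\xi_j$, and both send $a$ to $a(\cdot+\xi_je_j)$. Layer $m+1$ always flips the value $a(0)$. The chain starting at $a$ therefore ends at $a+1_\xi$, where $1_\xi$ is the indicator function of $\xi$.

A design is a map $x:\mathbb F_2^m\to\mathbb F_2^b\setminus\{0\}$. It determines the end demands by

$$y_x(a)=\sum_{\xi'}a(\xi')\,x(\xi'),\qquad \zeta_a=\omega_{y_x(a)},\qquad \zeta'_a=1-\omega_{y_x(a)}.$$

Take $f=I$. By Lemma 7 the model is in class III.

Observe that $\omega_{y_x(a+1_\xi)}=\omega_{y_x(a)}+x(\xi)\cdot\chi$ in $\mathbb F_2$. If $x(\xi)\cdot\chi=0$, exactly one end demand of each chain is one. If $x(\xi)\cdot\chi=1$, the two end demands of each chain agree. In that case they equal one on exactly half of the chains, because $a\mapsto a+1_\xi$ flips $\zeta_a$. Therefore

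$$I(u^*)=\tfrac w2\,\mathbf 1\{x(\xi)\cdot\chi=1\},$$

and $J_P(x)=w/4$ for every design.

Now consider the sample. For each value of $\xi$ that occurs fewer than $b$ times, choose $x(\xi)\ne0$ orthogonal to all the corresponding vectors $\chi$. Those samples then have objective value zero. A given sample shares its value of $\xi$ with at least $b-1$ others with probability at most $N2^{-m}/(b-1)\le1/4$, by Markov's inequality. Hence $\mathbb E\operatorname{val}(P_N)\le w/8$.

The expected difference is thus at least $w/8=(4m+4)^{-2/q}/8$, which gives the result. □

## 6 Final remarks and future research directions

The estimates are worst-case statements over networks of all sizes. For one small network with strongly monotone costs, a Lipschitz estimate in $W$ is better. The constants obtained here are too large to serve as a rule for choosing sample sizes. It would be useful to know which geometric properties of road networks improve the logarithmic rate.

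The main modelling restriction is the bounded route list, together with the choice of flow scale in (1). It cannot be replaced by a mere bound on the actual link flows. To see this, take one OD pair with unit demand and $s$ stages in series. Stage $j$ has two parallel links with costs $|\omega_j-b|+v/10$, where $b\in\{0,1\}$. Let $P$ be uniform on $\{0,1\}^s$, and let $Q$ be the empirical measure of $s$ samples, chosen so that $\rho(P,Q)\to0$. Admit only the routes indexed by those samples.

Under $Q$ the equilibrium cost is at most $s/10$. Under $P$ it is at least $s/4$ with probability at least $1-se^{-s/8}$, by Hoeffding's inequality. So the expected costs per stage stay apart. Whether a uniform estimate holds when all simple routes of, say, a planar network are admitted is open.

For asymmetric costs, our results place the optimal exponent in class II between $1/(2q)$ and $2/q$, and we have not determined it. We have also not determined the best Hölder exponent in the logit case. Finally, the results concern global solutions. A network-independent theory for stationary points would require control of the derivatives of the equilibrium, which Lemma 2 does not provide.
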